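# Minimum Age of Information in MIMO Broadcast Channels with Any Number of Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter with $M$ antennas sends $B$-symbol status updates to $K$ users with $N$ antennas each. The channel is noise-free and full rank, and the transmitter uses linear precoding with perfect channel state information. We study the minimum summed average age of information $\Delta^*$. For $N\ge\min\{M,B\}$ and every $K$, we express $\Delta^*$ as the minimum of an explicit convex function of one variable and give a schedule that attains it. For all $(K,M,N,B)$, we give a closed-form quantity $L$ and an explicit schedule showing $L\le\Delta^*\le(1+5/K)L$. We prove $\Delta^*=L$ in several regimes, including $M\ge KN$ and $N=1$. The result for $N=1$ corrects a formula of Feng and Yang. Finally, for every fixed $\varepsilon>0$, we find a $(1+\varepsilon)$-optimal schedule in time polynomial in the numerical values of $K,M,N,B$. The dependence on $1/\varepsilon$ is exponential.

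## I. Introduction

The age of information (AoI) of a receiver is the time since its freshest update was generated [1]. When several receivers share a transmitter, their ages depend on the order in which they are served. In symmetric networks with one-slot packets, serving the user with the largest age is optimal under various assumptions [2], [3]. A MIMO transmitter has more freedom, since it can divide each slot among several users and spread each update over several slots.

Feng and Yang [4] formulated this problem for a noise-free $(K,M,N,B)$ system. Their Theorem 1 states a formula for $N=1$. Their Theorem 2 gives the optimum for two users when $N\ge\min\{M,B\}$ or $M\ge2N$. For the other two-user systems they give a policy within a factor of two of the optimum.

Feng, Gong and Zhang [5] recently showed that the optimum of every system is the minimum cycle mean of a finite graph. This gives an exact algorithm that is polynomial in the numerical parameters when $K$ is fixed, but the graph is exponentially large in $K$. They leave open how to find a near-optimal schedule efficiently for general $K$. They also derive a lower bound from packet durations and interdelivery times, and construct optimal schedules for a family of systems.

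This paper makes three contributions.

First, we solve the regime $N\ge\min\{M,B\}$ for every $K$. The optimum is determined by a straight line placed below a staircase function, and the line also specifies an optimal schedule.

Second, we give a closed form that is within a factor $1+5/K$ of the optimum for every system, and is exact when $M\ge KN$, when $N=1$, and in other cases. Thus every regime covered by Theorems 1 and 2 of [4] is now solved for any number of users. For $N=1$, the value stated in [4] is strictly larger than the optimum whenever $K>M$, $M\nmid K$ and $B\ge2$.

Finally, we give an approximation scheme for all systems. It answers the question of [5] for every fixed accuracy.

Several ingredients come from earlier work. The reduction from precoding to symbol scheduling is from [4], [5], and the framed scheme of Section V-A is from [4]. The counting bound in Section VII is of the same kind as the bounds in [2], [5], and the exact cases of Theorem 2 may overlap with the family in [5]. Turning a finite schedule into a periodic one, as in Section VIII, also appears in [5]. The use of balanced sequences for convex costs goes back to Hajek [6].

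*Notation:* $[m:n]$ is the set of integers from $m$ to $n$, and $x^+=\max\{x,0\}$. Sums over $\ell$ run over the nonnegative integers unless stated otherwise. We write
$$F(x)=\sum_{\ell}(x-\ell)^+ .$$
The function $F$ is convex and nondecreasing. It vanishes for $x\le0$, equals $x(x+1)/2$ at nonnegative integers, and is affine between consecutive integers. Also, $F(x)-F(x-1)=x^+$.

## II. Problem Formulation

At the beginning of each slot $t\ge1$, each of $K$ sources generates an update of $B$ field symbols for its own user. The transmitter sends a length-$M$ vector $\mathbf x_t$ that is linear in the symbols generated so far. User $k$ receives the length-$N$ vector $\mathbf H_t^{(k)}\mathbf x_t$. The channel is known at the beginning of the slot. Almost surely, the stacked channel matrix of any $n$ users has rank $\min\{M,nN\}$. The precoders may depend on current and past channels and on independent randomness, but not on the symbol values.

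If the freshest update decoded by user $k$ by the end of slot $t$ was generated in slot $g$, its age is $\delta_t^{(k)}=t-g+1$. The minimum summed average AoI is
$$\Delta^*=\inf\ \sum_{k=1}^K\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\delta^{(k)}_t ,$$
where the infimum is over all such policies.

A *packet* consists of a user, a *window* $[g:d]$, and nonnegative integers $(f_t)_{t\in[g:d]}$ with sum $B$. It carries the update generated in slot $g$, sends $f_t$ of its symbols in slot $t$, and counts as delivered at the end of slot $d$. Its *delay* is $u=d-g$.

A *schedule* is a family of packets that sends, in every slot, at most $N$ symbols to each user and at most $M$ in total. Each user initially holds an update from slot $0$. The *cost* of a schedule on $[1:T]$ is the sum of all ages over those slots.

**Lemma 1** ([5, Theorem 3.1 and Corollary 3.2]). *Every schedule can be implemented by a causal linear policy. Conversely, for every policy, horizon $T$ and realization of the randomness, there is a schedule on $[1:T]$ whose ages are no larger than those of the policy.*

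Hence $\Delta^*\ge v$ whenever every schedule on $[1:T]$ costs at least $vT-O(1)$, with a constant independent of $T$ and of the schedule.

*Remark 1.* For given users and windows, an allocation $(f_t)$ is a flow from packets through user-slot pairs to slots, with integer capacities. By flow integrality, it suffices to exhibit a real-valued allocation. For a periodic schedule, the same argument applies with slots taken modulo the period.

## III. Main Results

Write $M=aB+r$ with $0\le r<B$. For $0\le\lambda\le r/B$, define
$$p(\lambda)=\max_{0\le\ell<B}\big(\lambda\ell-\lfloor \ell r/B\rfloor\big),\qquad h_\lambda(\ell)=(\lambda\ell-p(\lambda))^+,$$
$$\Phi(\lambda)=\sum_{\ell}\big(K-a\ell-h_\lambda(\ell)\big)^+ .$$
The line $\lambda\ell-p(\lambda)$ is the highest line of slope $\lambda$ below the points $(\ell,\lfloor\ell r/B\rfloor)$. The function $\Phi$ is convex, and is infinite only when $a=\lambda=0$.

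**Theorem 1.** *For every $(K,M,N,B)$ system with $N\ge\min\{M,B\}$,*
$$\Delta^*=\min_{0\le\lambda\le r/B}\Phi(\lambda).$$

For $K=2$, the hypothesis is the union of cases (i)–(iii) of [4, Theorem 2]. Two examples show what changes with more users.

- In the $(3,5,5,8)$ system, $\Phi(\lambda)=16-5\lambda$ on $[1/2,5/8]$, so $\Delta^*=103/8$. One update every two slots, which is optimal for two users, gives $27/2$.
- In the $(4,4,3,3)$ system, $\Phi(\lambda)=10-\lambda$, so $\Delta^*=29/3$. Here one-slot updates overtake three-slot updates in the optimal schedule.

Replacing $N$ by $\min\{M,N\}$ does not change the set of schedules, so we may assume $N\le M$ in the remaining results. Let $s=\lceil B/N\rceil$ and $i=s-1$. If $i=0$, put $\mu=1$. Otherwise put
$$j=\Big\lfloor \frac{N}{B-iN}\Big\rfloor,\qquad \mu=\frac{j}{ij+1}.$$
In both cases $1/s\le\mu\le N/B$. Define
$$\Lambda=\min\{M/B,\ K\mu\},\qquad L=Ki+\Lambda F(K/\Lambda).$$

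**Theorem 2.** *For every $(K,M,N,B)$ system with $N\le M$,*
$$L\le\Delta^*\le(1+5/K)\,L,$$
*and an explicit periodic schedule meets the upper bound. If $KB\le Ms$, then $\Delta^*\le L+1/2$. Moreover, $\Delta^*=L$ in each of the following cases:*

1. *$M\ge KB\mu$, which holds whenever $M\ge KN$;*
2. *$KB>Ms$ and $B$ divides $Ms$;*
3. *$KB>Ms$ and $M(s-1)(sN-B)\ge sNB$.*

For instance, the second inequality in case 3 holds whenever $N<B$, $N\nmid B$ and $M\ge2NB$. For $N=1$ we have $s=B$ and $\mu=1/B$, so case 1 or case 2 always applies.

**Corollary 1.** *For $N=1$, we have $\Delta^*=K(3B-1)/2$ if $K\le M$, and*
$$\Delta^*=K(B-1)+\frac MB\,F\Big(\frac{KB}{M}\Big)\quad\text{if }K>M.$$

*Remark 2.* For $K=\kappa M+q$ with $\kappa\ge1$ and $0\le q<M$, the value stated in [4, Theorem 1(ii)] equals
$$K(B-1)+\frac MB\Big[\Big(1-\frac qM\Big)F(\kappa B)+\frac qM F(\kappa B+B)\Big].$$
This replaces $F$ by a chord, so it is strictly too large when $q>0$ and $B\ge2$. For example, it equals $19/2$ for the $(3,2,1,2)$ system. Instead, start one update in every slot, for users $1,2,3,1,\dots$, and send its second symbol in the next slot. Each age then cycles through $2,3,4$, and the summed average AoI is $9$.

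**Theorem 3.** *Let $1/\varepsilon$ be a positive integer. For every $(K,M,N,B)$ system, a number $v$ with $\Delta^*\le v\le(1+\varepsilon)\Delta^*$ can be computed in time*
$$2^{\mathrm{poly}(1/\varepsilon)}\,\mathrm{polylog}(KMNB).$$
*A periodic schedule with summed average AoI at most $v$ can be listed in additional time $\mathrm{poly}(K,M,B,1/\varepsilon)$.*

Sections IV and V give the achievable schemes, Sections VI and VII the converses, and Section VIII the proof of Theorem 3.

## IV. Achievable Scheme for Theorem 1

If $r=0$, then $\lambda=0$ and $h_\lambda=0$. If $r>0$, let $b=\lceil B/r\rceil-1$, which is at least $1$.

**Lemma 2.** *Let $r>0$ and $0\le\lambda\le r/B$.*

1. *$p(\lambda)$ is the least $p$ such that $\lambda\ell-p\le\lfloor\ell r/B\rfloor$ for all $\ell\ge0$, and $0\le p(\lambda)<1$.*
2. *$h_\lambda(\ell)=0$ for $\ell\le b$, and $h_\lambda(\ell)=\lambda\ell-p(\lambda)$ for $\ell>b$. In particular, $h_\lambda(\ell)$ is concave in $\lambda$.*

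*Proof.* Increasing $\ell$ by $B$ changes $\lambda\ell-\lfloor\ell r/B\rfloor$ by $\lambda B-r\le0$. This expression is less than $1$ and vanishes at $\ell=0$. This proves part 1.

For part 2, we show $b\lambda\le p(\lambda)\le(b+1)\lambda$. Taking $\ell=b$ gives the first inequality. If $(b+1)\lambda\ge1$, the second follows from $p(\lambda)<1$. Otherwise, write $\ell=\kappa(b+1)+\rho$ with $0\le\rho\le b$. Then $\lfloor\ell r/B\rfloor\ge\kappa$, so $\lambda\ell-\lfloor\ell r/B\rfloor\le\lambda\rho\le b\lambda$. Concavity follows because $p$ is a maximum of affine functions. ∎

Thus $\Phi$ is convex. Where it is finite, it is locally piecewise affine with integer coefficients. If $a=0$, it tends to infinity as $\lambda\to0$. Hence it has a rational minimizer $\lambda$. Fix this $\lambda$ and write $p=p(\lambda)$.

**Definition 1 (Two-lane updating).** The *fast lane* carries $a$ packets with window $[t:t]$ in every slot $t$. If $\lambda>0$, the *slow lane* carries packets $n=1,2,\dots$ with windows
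$$\big[\lceil (n-p)/\lambda\rceil:\lceil n/\lambda\rceil\big],$$
served in order with $r$ symbols per slot.

Users are assigned in advance. Consider the packets in order of delivery slot, with the fast packets of a slot first. Give each packet to a user whose current update is oldest, provided the packet is strictly fresher than that update. Otherwise, do not transmit it.

### A. Feasibility

For $t\ge\ell$, slow packet $n$ lies inside $[t-\ell+1:t]$ exactly when $\lambda(t-\ell)+p<n\le\lambda t$. The number of such packets is $X_t(\ell)^+$, where
$$X_t(\ell)=\lfloor\lambda t\rfloor-\lfloor\lambda t-(\lambda\ell-p)\rfloor\in\{\lfloor\lambda\ell-p\rfloor,\ \lceil\lambda\ell-p\rceil\}. \tag{1}$$
By Lemma 2, this number is at most $\lfloor\ell r/B\rfloor$. So no interval contains more work than the slow lane can serve in it, and earliest-deadline-first service meets every deadline [7]. The total load is at most $aB+r=M$.

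It remains to check the limit of $N$ symbols per user. A user that gets a fast packet in slot $t$ holds an update from slot $t$. It is therefore assigned no other packet whose window contains $t$, and it receives exactly $B$ symbols in that slot. In this case $a\ge1$, so $B=\min\{M,B\}\le N$. Every other user receives at most $r\le\min\{M,B\}\le N$ symbols.

### B. Average AoI

The assignment rule ensures that the users always hold the $K$ largest generation times available so far. For large $t$, the number of users with age greater than $\ell$ is therefore $(K-a\ell-X_t(\ell)^+)^+$, and
$$\sum_k\delta_t^{(k)}=\sum_\ell\big(K-a\ell-X_t(\ell)^+\big)^+ . \tag{2}$$

Let $P$ be the denominator of $\lambda$. The fractional part of $\lambda t$ cycles through the multiples of $1/P$, and $\lambda\ell-p$ is a multiple of $1/P$. Hence $X_t(\ell)$ has time average $\lambda\ell-p$.

The function $x\mapsto(K-a\ell-x^+)^+$ is affine between consecutive integers. By (1), the $\ell$-th term of (2) has time average $(K-a\ell-h_\lambda(\ell))^+$. The summed average AoI is therefore $\Phi(\lambda)$.

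## V. Achievable Schemes for Theorem 2

Define
$$\psi(\lambda)=i+\lambda F(1/\lambda)=i+\sum_\ell(1-\lambda\ell)^+,$$
so that $L=K\psi(\Lambda/K)$.

**Lemma 3.** *Suppose that a user receives packets at rate $\lambda$, all with delay $i$, and that every interdelivery time is $\lfloor1/\lambda\rfloor$ or $\lceil1/\lambda\rceil$. Then its average age is $\psi(\lambda)$.*

*Proof.* An interdelivery time $x$ contributes $ix+F(x)$ to the cost. The mean of $x$ is $1/\lambda$, and $F$ is affine between the two possible values. ∎

### A. Systems with $KB\le Ms$

Here $K/s\le\Lambda\le K\mu$.

**Definition 2 (Framed updating [4]).** In *mode $m$*, time is divided into frames of $im+1$ slots. In each frame a user receives $m$ packets, one after another, at the constant real rate $mB/(im+1)$ symbols per slot.

The $n$-th packet of a frame has window $[(n-1)i+1:ni+1]$ within the frame. By Lemma 3, mode $1$ has average age $\psi(1/s)$ and uses $B/s\le N$ symbols per slot. For $i\ge1$, mode $j$ has average age $\psi(\mu)$ and uses $\mu B\le N$ symbols per slot.

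If $\mu=1/s$, put all users in mode $1$, which achieves $L$. Otherwise, put
$$K'=\Big\lfloor\frac{\Lambda-K/s}{\mu-1/s}\Big\rfloor$$
users in mode $j$ and the rest in mode $1$. The total packet rate $\Lambda'$ satisfies $0\le\Lambda-\Lambda'<\mu-1/s$, and the load is $\Lambda'B\le M$.

On $[1/s,1/i]$ we have $\psi(\lambda)=2i+1-\lambda F(i)$. The summed average AoI is therefore
$$L+(\Lambda-\Lambda')F(i)\le L+\Big(\frac1i-\frac1{i+1}\Big)F(i)=L+\frac12 .$$
Since $L\ge K$, this is at most $(1+5/K)L$. If $M\ge KB\mu$, then $K'=K$ and the schedule achieves $L$. This proves achievability in case 1.

### B. Systems with $KB>Ms$

Here $\Lambda=M/B$. Put $\tau=KB/M>s$, so that $L=K\psi(1/\tau)$.

**Definition 3 (Staggered round robin).** Given $K'$ users and a rate $\Lambda'\le K'/s$, packet $n=1,2,\dots$ has a window of $s$ slots beginning in slot $\lceil n/\Lambda'\rceil$. The packets go to the users cyclically.

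Consecutive packets of a user begin $\lfloor K'/\Lambda'\rfloor$ or $\lceil K'/\Lambda'\rceil$ slots apart. Their windows are thus disjoint. If an allocation exists, each user has average age $\psi(\Lambda'/K')$ by Lemma 3.

Write $Ms/B=c+f$, with $c$ an integer and $0\le f<1$. Since $M\ge N$, we have $c\ge1$. Split the users into groups of sizes
$$K_2=\Big\lfloor\frac{Kf}{c+f}\Big\rfloor,\qquad K_1=K-K_2 .$$
Then $\tau_1=K_1s/c$ satisfies $\tau\le\tau_1\le\tau+s/c$.

*The first group* uses staggered round robin with rate $c/s$. Each packet sends $B/s\le N$ symbols in every slot of its window. Each slot lies in at most $c$ windows, so the load is at most $cB/s$.

For $x\ge1$, the function $x\mapsto\psi(1/x)$ has slope $\sum_{\ell<x}\ell/x^2\le1$. The group's summed average AoI is therefore
$$K_1\psi(1/\tau_1)\le K_1\psi(1/\tau)+K_1s/c\le K_1\psi(1/\tau)+\tau+s. \tag{3}$$
If $f=0$, then $K_1=K$ and $\tau_1=\tau$, so the schedule achieves $L$. This proves achievability in case 2.

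*The second group*, if nonempty, uses the remaining rate $fB/s\le N$. Its users are served cyclically, one packet at a time. With $\sigma=s/f>1$, packet $n$ occupies the real time interval $[(n-1)\sigma,n\sigma]$. Its window is $[\lfloor(n-1)\sigma\rfloor+1:\lceil n\sigma\rceil]$.

At the end of a late slot $t$, the group holds packets $n_0,n_0-1,\dots,n_0-K_2+1$, where $n_0=\lfloor t/\sigma\rfloor$. Packet $n_0-k$ has age at most $(t-n_0\sigma)+(k+1)\sigma+1$. The time average of $t-n_0\sigma$ is at most $\sigma/2$.

We also have $K_2\le K_2\sigma\le\tau$ and $\psi(1/\tau)\ge i+(\tau+1)/2$. So the group's summed average AoI is at most
$$K_2\Big(\sigma+1+\frac{K_2\sigma}2\Big)\le\tau+K_2\Big(1+\frac\tau2\Big)\le K_2\psi(1/\tau)+\frac{3\tau}2. \tag{4}$$

Adding (3) and (4) gives at most $L+5\tau/2+s$. Since $L\ge K(\tau+2s-1)/2$, this is at most $(1+5/K)L$.

The schedule has period $K_1sB\max\{K_2,1\}$. The periods in Section V-A are also polynomial in $B$. Hence, for every system, one maximum-flow computation of polynomial size gives the integer allocation.

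### C. Achievability in Case 3

Let $\xi=sN-B$. The hypothesis implies $s\ge2$ and $0<\xi<N$. Use staggered round robin for all $K$ users with rate $\Lambda=M/B$. It achieves $L$ provided that an allocation exists.

The windows $I_n$ of each user are disjoint. By the max-flow min-cut theorem, any finite set of these packets has an allocation if, for every finite set $A$ of integers,
$$\sum_n\big(B-N|I_n\setminus A|\big)^+\le M|A|. \tag{5}$$
Each packet has finitely many possible allocations, so a diagonal argument then gives one for the whole sequence.

Fix a nonempty $A$. A packet beginning in slot $t$ contributes
$$q(t)=\big(N\,|[t:t+s-1]\cap A|-\xi\big)^+$$
to the left side of (5). The number of packets beginning in slot $t\ge1$ is $\Lambda-\eta_t+\eta_{t-1}$, where $\eta_t\in[0,1)$ is the fractional part of $\Lambda t$. Extend the sum to all integers $t$ and sum by parts. The left side of (5) is then at most
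$$\Lambda\sum_tq(t)+\sum_t\big(q(t+1)-q(t)\big)^+. \tag{6}$$

Call a maximal run of integers outside $A$ a *gap* if an element of $A$ follows it. The first gap is infinite. Let $\Gamma=\sum\min\{\gamma,s-1\}$, summed over the gap lengths $\gamma$. Exactly $|A|+\Gamma$ intervals of length $s$ meet $A$. Since $\xi<N$,
$$\sum_tq(t)=sN|A|-\xi(|A|+\Gamma)=B|A|-\xi\Gamma .$$

Next, $q(t+1)>q(t)$ only if $t\notin A$ and $t+s\in A$, and the increase is at most $N$. A gap of length $\gamma$ contains at most $\min\{\gamma,s\}\le\frac s{s-1}\min\{\gamma,s-1\}$ such values of $t$. Therefore (6) is at most
$$M|A|-\Gamma\Big(\frac{M\xi}B-\frac{sN}{s-1}\Big)\le M|A|,$$
by the hypothesis of case 3. This proves (5).

## VI. Converse of Theorem 1

We first turn the age problem into a weighted packing problem. Two exchange arguments then solve the packing problem.

For real $y\ge0$, define
$$\theta_\ell(y)=\min\{1,(y+1-\ell)^+\},\qquad w(u)=F(y-u).$$
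We call $w(u)$ the *weight* of a packet of delay $u$. It is nonnegative, nonincreasing and convex in $u$. For integers $u\ge0$,
$$\sum_\ell\theta_\ell(y)=y+1,\qquad \sum_\ell\theta_\ell(y)(\ell-u)^+=w(u). \tag{7}$$
Both identities are clear for integer $y$, and both sides are affine between consecutive integer values of $y$.

**Lemma 4.** *A schedule on $[1:T]$ whose packets have total weight $W$ costs at least $K(y+1)(T-\lceil y\rceil)-W$.*

*Proof.* Let $n_t(\ell)$ be the number of windows inside $[t-\ell+1:t]$. For $t\ge\lceil y\rceil\ge\ell$, a user can have age at most $\ell$ only if one of these windows is its own. Thus
$$\sum_k\delta_t^{(k)}=\sum_\ell\#\{k:\delta_t^{(k)}>\ell\}\ge\sum_\ell\theta_\ell(y)\big(K-n_t(\ell)\big).$$
A packet of delay $u$ is counted in $n_t(\ell)$ for at most $(\ell-u)^+$ values of $t$. Sum over $t$ and apply (7). ∎

To bound $W$, ignore the users and the limit $N$. Regard each slot as $M$ *cells*. A *packing* is a family of disjoint sets of $B$ cells, which we still call packets. The window of a packet is now the shortest interval of slots containing its cells. Every schedule gives a packing of at least the same weight. Call a packet *instant* if its delay is $0$.

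**Lemma 5.** *Some packing of maximum weight has $a$ instant packets in every slot.*

*Proof.* Among the packings of maximum weight, take one with the most instant packets. Suppose that slot $t$ has fewer than $a$ of them.

Let $P$ and $Q$ be packets that both have cells in slot $t$ and cells before it. Assume that $Q$ begins no earlier than $P$. Exchange as many as possible of $P$'s cells in slot $t$ for $Q$'s cells before $t$. Neither window grows. Afterwards, either $P$ has no cell in slot $t$ or $Q$ has no cell before it. By repeating this, we may assume that at most one packet has cells both in and before slot $t$.

Now do the same for cells after slot $t$. These exchanges give no packet a first cell in slot $t$ or a new cell before it, so they preserve the property just obtained. No exchange touches an instant packet, and none creates one, by maximality. At the end, at most two non-instant packets meet slot $t$.

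Pool their cells with the unused cells of slot $t$. The pool contains at least $B$ cells of slot $t$, from which we form a new instant packet. If at most one packet was pooled, the weight has not decreased.

If two packets were pooled, with delays $u_1$ and $u_2$, form a second packet from the rest of the pool. Both old windows contain $t$, so its delay is at most $u_1+u_2$. Convexity gives
$$w(0)+w(u_1+u_2)\ge w(u_1)+w(u_2).$$
In every case we gain an instant packet without losing weight, a contradiction. ∎

After removing the instant packets, $r$ cells remain in each slot. Suppose $r>0$, and number these cells in time order. The *hull* of a packet is the set of cells from its first to its last. A packet is *contiguous* if it equals its hull. A contiguous packet has delay $b$ or $b+1$.

**Lemma 6.** *Some maximum-weight packing of the remaining cells consists of contiguous packets.*

*Proof.* Among the packings of maximum weight, take one with the least total hull size. Every packet then has delay less than $y$, since otherwise it has weight zero and could be deleted.

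We claim that every cell in the hull of a packet $P$ belongs to a packet contained in that hull. If such a cell were unused, we could move the last cell of $P$ there. Suppose instead that it belongs to a packet $Q$ with a cell after the hull of $P$. Exchanging it with the last cell of $P$ shrinks the hull of $P$ and does not enlarge that of $Q$. The case where $Q$ has a cell before the hull is symmetric. Each move contradicts our choice of packing, which proves the claim.

Suppose that some packet is not contiguous, and let $P$ be one with the smallest hull. By the claim, its hull consists of $P$ and $k\ge1$ contiguous packets. Replace these $k+1$ packets by $k+1$ consecutive contiguous packets on the same cells. Let $e\le k+1$ of the new packets have delay $b+1$.

Write the delay of $P$ as $b+v$, and put $z=y-b>v$. The new delays sum to at most $b+v$, so
$$v\ge kb+e\ge k+e\ge2e-1,\qquad v\ge1.$$
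The old weight is at most $kw(b)+w(b+v)$. Since $w(b)-w(b+1)=z$, the new weight is $(k+1)w(b)-ez$. Finally,
$$w(b)-w(b+v)=vz-\frac{v(v-1)}2\ge\frac{(v+1)z}2\ge ez .$$
So the weight has not decreased and the total hull size has, a contradiction. ∎

Define
$$\varphi_\ell(\lambda)=K-a\ell-h_\lambda(\ell),\qquad\Phi_y(\lambda)=\sum_\ell\theta_\ell(y)\varphi_\ell(\lambda).$$

**Lemma 7.** *For every $y\ge0$, every schedule on $[1:T]$ costs at least $T\min_\lambda\Phi_y(\lambda)-O(1)$.*

*Proof.* Take the packing given by Lemmas 5 and 6. If $r=0$, its weight is $aTw(0)$, and the claim follows from (7) and Lemma 4.

Otherwise, suppose it has $\lambda T$ non-instant packets with total delay $pT$. Then $\lambda\le r/B$. Repeat these packets with period $T$. The average number of them inside an interval of $\ell$ slots is
$$\bar n(\ell)=\frac1T\sum_{\text{non-instant packets}}(\ell-u)^+ .$$
No such interval contains more than $\lfloor\ell r/B\rfloor$ of them. Hence $\lambda\ell-p\le\bar n(\ell)\le\lfloor\ell r/B\rfloor$ for all $\ell$, and Lemma 2 gives $p\ge p(\lambda)$.

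All their delays are $b$ or $b+1$. So $\bar n(\ell)=0$ for $\ell\le b$, and $\bar n(\ell)=\lambda\ell-p$ for $\ell>b$. In both cases $\bar n(\ell)\le h_\lambda(\ell)$. By (7),
$$W\le T\sum_\ell\theta_\ell(y)\big(a\ell+h_\lambda(\ell)\big),$$
and Lemma 4 completes the proof. ∎

It remains to choose $y$. Let $\lambda^*$ minimize $\Phi$. For each $\lambda$, the sequence $\varphi_\ell(\lambda)$ is nonincreasing and concave in $\ell$, and starts at $K$. Let $y_0$ be the last index with $\varphi_{y_0}(\lambda^*)>0$. Concavity gives $\varphi_{y_0+2}(\lambda^*)<0$. Therefore, for $\lambda$ near $\lambda^*$,
$$\Phi(\lambda)=\max_{y\in[y_0,y_0+1]}\Phi_y(\lambda).$$

The right side is convex in $\lambda$ by Lemma 2, so its local minimizer $\lambda^*$ is a global one. Moreover, $\Phi_y(\lambda)$ is affine in $y$ on this interval. By the minimax theorem, some $y\in[y_0,y_0+1]$ satisfies $\min_\lambda\Phi_y(\lambda)=\Phi(\lambda^*)$. Lemma 7 now shows that
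$$\text{every schedule on }[1:T]\text{ costs at least }T\min_\lambda\Phi(\lambda)-O(1). \tag{8}$$
Together with Lemma 1 and Section IV, this proves Theorem 1.

## VII. Converse of Theorem 2

First suppose $\Lambda=M/B$. A schedule on $[1:T]$ has at most $\Lambda T$ packets, each of delay at least $i$. Apply Lemma 4 with $y=i+\lfloor K/\Lambda\rfloor$. Up to $O(1)$, the cost is at least $T$ times
$$K(y+1)-\Lambda F(y-i)=Ki+\sum_{\ell=0}^{y-i}(K-\Lambda\ell)=L .$$

Now suppose $\Lambda=K\mu$. If $i=0$, then $L=K$, and the bound holds because every age is at least $1$.

Let $i\ge1$. The packets of any one user form a schedule for the $(1,N,N,B)$ system, in which $a=0$, $r=N$ and $b=i$. By the definition of $j$, we have $N<(j+1)(B-iN)$. Hence
$$\lfloor iN/B\rfloor=0,\qquad\big\lfloor(i+ij+1)N/B\big\rfloor\le j .$$

By Lemma 2, the line $\lambda\ell-p(\lambda)$ lies below the points $(i,0)$ and $(i+ij+1,\,j)$. The segment joining them has slope $\mu$. Therefore
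$$h_\lambda(\ell)\le\mu(\ell-i)^+\quad\text{for }\ell\le i+ij+1 .$$
For larger $\ell$, we have $\mu(\ell-i)\ge1$. So in this single-user system, for every $\lambda$,
$$\Phi(\lambda)\ge\sum_\ell\big(1-\mu(\ell-i)^+\big)^+=\psi(\mu).$$
Applying (8) to each user gives $\Delta^*\ge K\psi(\mu)=L$. Together with Section V, this proves Theorem 2.

## VIII. Proof of Theorem 3

If $K\ge5/\varepsilon$, return $v=(1+5/K)L$ and the schedule of Section V-A or V-B. Assume from now on that $K<5/\varepsilon$, and put
$$\eta=\varepsilon/8,\qquad\gamma=\lceil\eta s\rceil,\qquad n=\lceil K^3/\eta^3\rceil,\qquad H=\gamma n .$$
We use the bound $\Delta^*\ge L\ge Ks$ throughout.

### A. Reduction to a Bounded Search

Let $V_H$ be the least cost of a schedule on $[1:H]$. Cut any longer schedule into pieces of $H$ slots. In each piece, keep the packets whose windows lie inside it, and start every user with an update from the slot just before the piece. No age increases. Thus a schedule on $[1:T]$ costs at least $\lfloor T/H\rfloor V_H$, and so $V_H\le H\Delta^*$.

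Divide $[1:H]$ into $n$ blocks of $\gamma$ slots. Call a window *aligned* if it is a union of blocks. In a schedule of cost $V_H$, enlarge each window to the smallest aligned window containing it, and keep the allocation.

Each endpoint moves by at most $\gamma-1$. So for $t\ge\gamma$, the new age of user $k$ is at most $\delta^{(k)}_{t-\gamma+1}+2(\gamma-1)$. For $t<\gamma$, it is at most $t+1\le2(\gamma-1)$. The new cost is therefore at most
$$V_H+2(\gamma-1)KH\le U,\qquad\text{where }U=(1+2\eta)H\Delta^* .$$

There are at most $Kn^2$ pairs of a user and an aligned window, and no pair need be used twice. Enumerate all sets of such pairs. Test each set by a maximum-flow computation on the blocks, with capacity $\gamma N$ per user and $\gamma M$ in total. This test is exact: a block allocation can be spread evenly over the slots, and Remark 1 then applies.

The cost of each feasible set is a sum of $O(Kn)$ arithmetic progressions. Keep a set of least cost $V$, so that $V\le U$. Since $Kn^2=\mathrm{poly}(1/\varepsilon)$, the search takes time $2^{\mathrm{poly}(1/\varepsilon)}\,\mathrm{polylog}(KMNB)$.

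### B. Periodic Extension

Let $x$ be the largest age in the chosen schedule. Ages increase by at most one per slot, so $V\ge x^2/2$.

Append $R=Ks$ slots in which the users are updated one at a time, and repeat the result with period $H+R$. Every age is then at most $R$ at the start of a period.

In the first $H$ slots of a period, a user's age exceeds its age in the chosen schedule only before its first delivery. This lasts at most $x$ slots, and the excess is at most $R$. In the last $R$ slots, every age is at most $x+2R$. One period therefore costs at most
$$V+2KRx+2KR^2 .$$

Since $H\ge K^3s/\eta^2$, we have $U\ge HKs\ge(KR/\eta)^2$. Also $x\le\sqrt{2U}$. The cost per period is thus at most
$$(1+2\sqrt2\,\eta+2\eta^2)U\le(1+4\eta)U,$$
and the summed average AoI is at most $(1+4\eta)(1+2\eta)\Delta^*\le(1+\varepsilon)\Delta^*$.

Return this average as $v$. It can be computed from the windows alone. One further maximum-flow computation on $H+R=\mathrm{poly}(1/\varepsilon)\,s$ slots lists the integer allocation. This proves Theorem 3.

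## IX. Conclusions and Discussions

We determined the minimum summed average AoI for any number of users when $N\ge\min\{M,B\}$, when $M\ge KN$, when $N=1$, and in the other cases of Theorem 2. For every system, an explicit schedule is within a factor $1+5/K$ of the optimum, and any fixed accuracy can be reached in polynomial time.

Two questions remain open. We have no exact formula for the other systems with $1<N<\min\{M,B\}$ and $M<KN$, which include part of the two-user regime $N<M<2N$. Also, the search in Section VIII is exponential in a power of $1/\varepsilon$, and we do not know whether a running time polynomial in both $K$ and $1/\varepsilon$ is possible.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, no. 6, 2018.

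[3] Y. Sun, E. Uysal-Biyikoglu, and S. Kompella, "Age-optimal updates of multiple information flows," arXiv:1801.02394, 2018.

[4] S. Feng and J. Yang, "Precoding and scheduling for AoI minimization in MIMO broadcast channels," arXiv:2009.00171, 2020.

[5] S. Feng, C. Gong, and W. Zhang, "Age of information in MIMO broadcast channels: A finite-state characterization," arXiv:2612.19837, 2026.

[6] B. Hajek, "Extremal splittings of point processes," *Math. Oper. Res.*, vol. 10, no. 4, 1985.

[7] W. A. Horn, "Some simple scheduling algorithms," *Naval Res. Logist. Quart.*, vol. 21, no. 1, 1974.
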